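# The Price of Best Arm Identification in Adversarial Bandits: Exact Constants and a Phase Transition at Gap 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhong, Cheung and Tan showed that regret minimization (RM) and best arm identification (BAI) conflict in adversarial bandits, and left the Pareto frontier open. We study the slope of this frontier: the regret needed per unit of $\log(1/\text{failure probability})$ with $L\ge3$ items and optimality gap at least $\Delta$. As $\Delta\to0$, this price is asymptotic to $\frac{71-17\sqrt{17}}{4}\cdot\frac{L-1}{\Delta^2}$. As $\Delta\uparrow2/3$, it is asymptotic to $\frac{L-2}{2\log(1/(2/3-\Delta))}$. In between, we determine it up to absolute constants. Above $2/3$ the conflict disappears, and one algorithm has both $O(\sqrt T)$ regret and exponentially small failure probability. A second sharp threshold lies at $1-1/L$, above which the failure probability can be exactly zero.

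## 1 Introduction

Suppose that a clinic assigns one of $L$ treatments to each of $T$ patients during an epidemic. It wants to treat these patients well, and it must report afterwards which treatment was best over the whole period. The pathogen keeps changing, so a treatment that is poor today may catch up later. By then it is too late to measure how poor it was. The clinic must therefore keep measuring treatments that it already knows to be inferior. How much does this cost?

This is the adversarial RM–BAI problem of Zhong, Cheung and Tan (2021, Appendix B). For failure probability $e^{-\psi}$, they give a regret lower bound of order $L\psi/\Delta$, and their analysis of Exp3.P gives an upper bound of order $L\psi/\Delta^2$. They ask whether Exp3.P is Pareto-optimal.

**Main contributions.**

1. For small gaps, the optimal regret is asymptotically $\kappa(L-1)\psi/\Delta^2$, where $\kappa=(71-17\sqrt{17})/4\approx0.2268$. We prove the lower bound and give an algorithm that attains it.
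2. The conflict exists for $\Delta<2/3$ and is absent for $\Delta>2/3$. We find the exact rate, including the constant, at which its price vanishes.
3. Error-free identification is possible for $\Delta>1-1/L$, even with $O(\sqrt T)$ regret. It is impossible for $\Delta<1-1/L$, whatever the regret.

**Novelty.** In our hard instances, an item that is clearly inferior at first may later compete for first place. Optimizing its initial mean and the time of the change gives $\kappa$. To match this constant on arbitrary reward sequences, we balance estimation variance against regret online, and charge both to the time the item has left to catch up.

**Literature review.** For stochastic rewards, the conflict between RM and BAI goes back to Bubeck, Munos and Stoltz (2009). Degenne et al. (2019), Qin and Russo (2024), and Yang, Tan and Jin (2024) study it when the agent chooses when to stop. Zhong et al. (2021) treat a fixed budget. Zhan, Han and Zhang (2026) bound the failure probability of Tsallis-INF on stochastic instances.

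Abbasi-Yadkori et al. (2018) introduced adversarial BAI without a regret constraint, and showed that uniform sampling is rate-optimal for small gaps. Maynard-Zhang et al. (2026) study the linear version. Our lower bounds borrow the two-phase form of the instances in these two works, together with the change of measure of Lai and Robbins (1985). Our algorithms use exploration at random times within blocks (Awerbuch and Kleinberg, 2008), negative regret to pay for exploration (cf. Auer and Chiang, 2016), and an approachability argument in the style of Blackwell (1956). To our knowledge, the bounds of Zhong et al. are the best published ones for the adversarial frontier.

## 2 Problem Setup

An instance is an array of rewards $g_{i,t}\in[0,1]$, for $i\in[L]$ and $t\in[T]$, fixed before play. In round $t$, a randomized algorithm pulls item $i_t$ and observes $g_{i_t,t}$. After round $T$ it outputs an item $i_{\rm out}$.

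Let $G_{i,t}=\sum_{u\le t}g_{i,u}$. The class $\mathcal B_T(\Delta)$ consists of the instances in which some item $*$ satisfies $G_{*,T}-G_{j,T}\ge\Delta T$ for all $j\ne*$. This is the class $\bar{\mathcal B}_1(\Delta,1)$ of Zhong et al. Since $1-g_{*,t}+g_{j,t}\ge0$, every such instance satisfies
$$t-G_{*,t}+G_{j,t}\le(1-\Delta)T\qquad(t\le T,\ j\neq *).\tag{2.1}$$

The regret is $R_T=G_{*,T}-\mathbb E\sum_tg_{i_t,t}$, and the failure probability is $e_T=\Pr(i_{\rm out}\ne*)$. The Pareto frontier is the following infimum over algorithms:
$$R_T^\star(\Delta,\psi)=\inf\Big\{\sup_{\mathcal B_T(\Delta)}R_T\ :\ \sup_{\mathcal B_T(\Delta)}e_T\le e^{-\psi}\Big\}.$$

Fix any sequence $\psi_T$ with $\psi_T/\sqrt T\to\infty$ and $\psi_T/T\to0$. This covers the range between minimax regret and linear regret. The lower and upper *prices of identification* are
$$\underline p(\Delta)=\liminf_{T\to\infty}\frac{R_T^\star(\Delta,\psi_T)}{\psi_T},\qquad \overline p(\Delta)=\limsup_{T\to\infty}\frac{R_T^\star(\Delta,\psi_T)}{\psi_T}.$$
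Both are nonnegative and nonincreasing in $\Delta$. None of our bounds depends on the choice of $\psi_T$.

We use the constants
$$m=\frac{5-\sqrt{17}}2\approx0.438,\qquad s=(1-m)^2\approx0.315.$$
From $m^2-5m+2=0$ we get $s=3m-1$ and $(1-m)(2-m)=2m$. Hence
$$\kappa:=\frac{s^2}{m}=\frac{4m(1-m)^2}{(2-m)^2}=\frac{71-17\sqrt{17}}4.\tag{2.2}$$

We assume $L\ge3$ unless stated otherwise. When $T$ or $\psi$ tends to infinity, implied constants may depend on the other fixed parameters, but not on the instance. When $\Delta$ tends to $0$ or $2/3$, implied constants are absolute.

## 3 Discussion on Existing Algorithms

Exp3.P explores uniformly at a fixed rate $\gamma$. Taking $\gamma\approx4L\psi_T/(T\Delta^2)$ in Theorems B.1 and B.2 of Zhong et al. gives the first row below.

| Result | Gap | Price |
|---|---|---|
| Exp3.P (Zhong et al.) | $0<\Delta\le1$ | $\le4L/\Delta^2$ |
| Theorem B.4 of Zhong et al., as stated | $0<\Delta\le1$ | $\ge(L-1)/(103\Delta)$ |
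| This paper | $\Delta\to0$ | $\sim\kappa(L-1)/\Delta^2$ |
| This paper | $\Delta=2/3-\xi,\ \xi\downarrow0$ | $\sim(L-2)/(2\log(1/\xi))$ |
| This paper | $\Delta\ge2/3$ | $0$ |

For small gaps, the guarantee of Exp3.P thus has the right order but exceeds the optimum by a factor of more than 17.

For large gaps, two statements of Zhong et al. need a restriction. Their Theorem B.4 fails for $\Delta>2/3$. Their Theorem B.3, a positive lower bound on $e_T$, fails for $\Delta>1-1/L$. The proofs of both fix a perturbation of size $1/10$, so they do not reach these gaps.

## 4 The Algorithms

### 4.1 Gaps below 2/3

**Design of algorithms.** We split the horizon into $K$ blocks. In each block we *probe* items at a few random rounds, and run a fresh regret minimizer in the other rounds. The remaining task is to choose the numbers of probes, which we do in an idealized model.

In the *block model* there is an unknown matrix $b\in[0,1]^{L\times K}$. Before block $k$, a *probing rule* chooses integers $n_{j,k}\ge0$ from its earlier observations. It then receives $n_{j,k}$ independent $\mathrm{Bern}(b_{j,k})$ samples of each item $j$, with average $\hat b_{j,k}$. At the end it outputs an item. Put
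$$S_j(k)=\frac1K\sum_{l\le k}b_{j,l},\qquad d_{j,k}=\max_{i:\,n_{i,k}>0}\hat b_{i,k}-\hat b_{j,k}.$$
For an item probed in each of the first $k$ blocks, put
$$\hat S_j(k)=\frac1K\sum_{l\le k}\hat b_{j,l},\qquad D_j(k)=\frac1K\sum_{l\le k}d_{j,l}.$$

We say that $b$ *has gap* $\Delta$ if $S_*(K)-S_j(K)\ge\Delta$ for all $j\ne*$. It is *$\theta$-steady* if $\frac1K\sum_k(\max_ib_{i,k}-b_{*,k})\le\theta$. The *cost* of a rule is $\sum_{j,k}n_{j,k}(b_{*,k}-b_{j,k})$.

**Lemma 4.1.** Fix $K$ and $\theta,\Delta,c>0$. Suppose that for every large $\psi$ there is a rule that always uses $O(\psi)$ probes and satisfies the following on every $b$ with gap $\Delta$:

- (a) it fails with probability $O(e^{-\psi})$;
- (b) if $b$ is $\theta$-steady, its cost is at most $c\psi+O(1)$ with probability $1-e^{-\Omega(\psi)}$.

Then $\overline p(\Delta')\le c$ for every $\Delta'>\Delta$.

Our first rule keeps two accounts for each item: $X_j$ for variance and $Y_j$ for regret. It probes more when the variance account is ahead.

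> **Algorithm 1: Balance** (for $\Delta\le1/16$)
>
> Set $\varepsilon=2\sqrt\Delta$, $K=\lceil\varepsilon^{-2}\rceil$, $\lambda=\sqrt K/4$ and $M=2s(1+27\varepsilon)/\Delta^2$. Every item starts *active*, with $X_j=Y_j=0$. In block $k$:
>
> 1. For active $j$, set $\alpha_j=1/(1+e^{\lambda(Y_j-X_j)})$ and $\nu_j=\max\{1/2,2\alpha_j\}$. For *promoted* $j$, set $\nu_j=1/\varepsilon$. Probe each of these items $\lceil\nu_jM\psi/K\rceil$ times.
> 2. For active $j$, set $x=\hat b_{j,k}(1-\hat b_{j,k})/s$ and $y=m\,d_{j,k}/s$. Add $2x/(\nu_jK)$ to $X_j$ and $2\nu_jy/K$ to $Y_j$.
> 3. An active $j$ with $k/K+D_j(k)>1+5\varepsilon$ stops being active. It is *dropped* if some item $i$ probed in this block has $\hat S_i(k)-\hat S_j(k)>1-k/K+2\varepsilon$. Otherwise it is promoted.
>
> Output the undropped item with the largest $\hat S_j(K)$.

**Theorem 4.2.** As $\Delta\to0$, Balance gives $\overline p(\Delta)\le(1+O(\sqrt\Delta))\,\kappa(L-1)/\Delta^2$.

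Near $\Delta=2/3$, the early probes only need to separate an item that almost always pays $1$ from one that almost always pays $0$. One item can even be left unprobed and identified by elimination.

> **Algorithm 2: Bench** (for $\Delta=2/3-\xi$)
>
> Set $K=\lceil\xi^{-3}\rceil$ and $A=(2/3-28\xi)\log(1/\xi)-16$, where $\xi$ is small enough that $A\ge1$. Set $n_0=\lceil\psi/(AK)\rceil$ and $n_1=\lceil\psi/(\xi^2K)\rceil$.
>
> *Stage one.* Item $j$ is a *contender* until $D_j(k)>3\xi^3$. The first item to lose this status is *benched*, with ties broken by index. In each block, contenders get $n_1$ probes, the benched item gets none, and the others get $n_0$. After block $k$, update the statuses and apply the first case that holds:
>
> 1. If a contender $i$ has $\hat S_i(k)>1/3+2\xi$, stop probing and output $i$.
> 2. If a contender $i$ (a *witness*) has $k/K-\hat S_i(k)+\hat S_j(k)\le1/3+2\xi$ for all unbenched $j\ne i$, continue stage one.
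> 3. Otherwise go to stage two.
>
> *Stage two.* Probe every item $n_1$ times in each remaining block. Let $\hat Z_j$ be the sum of $\hat b_{j,k}/K$ over these blocks. If one $\hat Z_j$ exceeds all the others by more than $8\xi$, output that item. Otherwise output the benched item, or any item if none is benched.

**Theorem 4.3.** As $\xi\downarrow0$, Bench gives
$$\overline p(2/3-\xi)\le\Big(1+O\Big(\frac1{\log(1/\xi)}\Big)\Big)\frac{L-2}{2\log(1/\xi)}.$$

### 4.2 Gaps above 2/3

**Design of algorithms.** Let $r_i(t)$ be the reward collected from item $i$ up to round $t$. Let $\ell_i(t)$ be its number of pulls minus $r_i(t)$. For large gaps, these observed quantities can prove that an item is optimal. Neither algorithm below takes $\Delta$ as input. Both use Exp3 as specified in Appendix A.

> **Algorithm 3: Exp3-Certify**
>
> Run Exp3 for $T_1=\lfloor2T/3\rfloor$ rounds. If some item has $r_i(T_1)>T/3$, pull it until the end and output it. Otherwise pull uniformly at random until the end, and output the item that collected the most reward after round $T_1$.

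**Theorem 4.4.** Let $\Delta>2/3$. For all large $T$, on every instance in $\mathcal B_T(\Delta)$, Exp3-Certify satisfies
$$R_T\le3\sqrt{LT\log L},\qquad e_T\le L\exp\Big(-\frac{(\Delta-2/3)^2\,T}{3L}\Big).$$

> **Algorithm 4: Exp3-Persist**
>
> Set $h=\lceil T/L\rceil-2$. Call item $i$ *plausible* while $\ell_i+r_j\le h$ for all $j\ne i$. Run Exp3 for $h$ rounds, then select the item with the largest estimate $\tilde G_{i,h}$. Keep pulling the selected item while it is plausible. When it stops being plausible, select any plausible item and continue in the same way. Output an item that is plausible after round $T$.

**Theorem 4.5.** Let $L\ge2$ and $\Delta>1-1/L$. For all large $T$, on every instance in $\mathcal B_T(\Delta)$, Exp3-Persist satisfies $R_T\le3\sqrt{LT\log L}$ and $e_T=0$.

## 5 Pareto Frontier of RM and BAI

The following bounds hold for every algorithm. The first uses only Bernoulli rewards whose means change once, at a known time.

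**Theorem 5.1.**

- (i) As $\Delta\to0$, $\underline p(\Delta)\ge(1-O(\Delta))\,\kappa(L-1)/\Delta^2$.
- (ii) For every $\xi\in(0,2/3)$, $\underline p(2/3-\xi)\ge(L-2)/(2\log(1/\xi))$.

**Theorem 5.2.** Let $L\ge2$ and $0<\Delta<1-1/L$. For all large $T$, every algorithm has $e_T\ge L^{-T}/2$ on some instance in $\mathcal B_T(\Delta)$.

**Tightness of the upper and lower bounds.** Combining Sections 4 and 5 gives our main result.

**Corollary 5.3.** Let $p$ be either $\underline p$ or $\overline p$. Uniformly in $L\ge3$,
$$p(\Delta)\sim\frac{71-17\sqrt{17}}4\cdot\frac{L-1}{\Delta^2}\quad(\Delta\to0),\qquad p(2/3-\xi)\sim\frac{L-2}{2\log(1/\xi)}\quad(\xi\downarrow0).$$
Moreover, $p(\Delta)=0$ for $\Delta\ge2/3$. For all $0<\Delta<2/3$, with absolute constants,
$$p(\Delta)=\Theta\bigg(\frac{L}{\Delta^2\log\frac1{2/3-\Delta}}\bigg).$$

*Proof.* The two asymptotic formulas follow from Theorems 4.2, 4.3 and 5.1. They give the last formula near both endpoints, and monotonicity gives $p=\Theta(L)$ on the interval in between. Monotonicity and Theorem 4.3 give $p=0$ from $2/3$ onwards. ∎

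For $\Delta<2/3$, an exponentially small failure probability forces linear worst-case regret. Indeed, suppose that this regret were $\rho_T=o(T)$ along a subsequence. Taking $\psi_T=\max\{T^{3/4},\sqrt{T\rho_T}\}$ along that subsequence would contradict Theorem 5.1(ii).

For $2/3<\Delta<1$, the regret in Theorems 4.4 and 4.5 has the optimal order in $T$. Any instance of length $\lfloor(1-\Delta)T\rfloor$ extends to a member of $\mathcal B_T(\Delta)$ by paying $1$ to its best item and $0$ to the others. So the $\Omega(\sqrt T)$ lower bound of Auer et al. (2002) applies. When $2/3<\Delta<1-1/L$, Theorem 5.2 shows that the error exponent of Exp3-Certify also has the optimal order in $T$.

With two items, both thresholds equal $1/2$ (see Appendix C.1). We do not determine the exact price at intermediate gaps.

## Appendix A. Useful facts

**Freedman's inequality** (Freedman, 1975). Let $Z_n$ be a martingale started at $0$, with increments at most $\beta$ and predictable variation $V_n$. For $a,v>0$,
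$$\Pr(\exists n:\ Z_n\ge a,\ V_n\le v)\le\exp\Big(-\frac{a^2}{2v+2\beta a/3}\Big).$$

**INF** (Audibert and Bubeck, 2009). On every fixed reward sequence of known length $n$, the INF algorithm has expected regret $O(\sqrt{Ln})$.

**Exp3** (Auer et al., 2002). Let $\gamma=\sqrt{L\log L/T}\le1$. Exp3 pulls item $i$ in round $t$ with probability
$$q_{i,t}=(1-\gamma)\frac{\exp(\gamma\tilde G_{i,t-1}/L)}{\sum_j\exp(\gamma\tilde G_{j,t-1}/L)}+\frac\gamma L,\qquad\tilde G_{i,t}=\sum_{u\le t}\frac{g_{i,u}\mathbf 1\{i_u=i\}}{q_{i,u}}.$$
Its expected regret over the first $t\le T$ rounds is at most $(e-1)\gamma T+L\log L/\gamma=e\sqrt{LT\log L}$.

The increments of $\tilde G_{i,t}-G_{i,t}$ and their conditional variances are bounded by $L/\gamma$. So Freedman's inequality gives, for each fixed $\zeta>0$,
$$\Pr\Big(\max_{i,t}|\tilde G_{i,t}-G_{i,t}|>\zeta T\Big)\le e^{-\Omega(\sqrt T)}.\tag{A.1}$$

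**Accurate block estimates.** Suppose that $|\hat b_{j,l}-b_{j,l}|\le\zeta$ whenever $n_{j,l}>0$, and that $*$ is probed in the first $k$ blocks of a $\theta$-steady matrix. The definition of $d_{j,k}$ gives, for every $j$ probed in block $k$,
$$b_{*,k}-b_{j,k}\le d_{j,k}+2\zeta,\qquad D_*(k)\le\theta+2\zeta.\tag{A.2}$$

## Appendix B. Analysis of the algorithms

### B.1 Proof of Lemma 4.1

**Step 1: Simulation.** Fix $\delta>0$ and take the rule with $\psi=(1+\delta)\psi_T$. Use $K$ blocks of length $B=\lfloor T/K\rfloor$, and play arbitrarily in the fewer than $K$ leftover rounds. Given an instance in $\mathcal B_T(\Delta')$, let $b_{j,k}$ be the average reward of item $j$ in block $k$. For large $T$, this matrix has gap $\Delta$.

At the start of block $k$, assign the $n=\sum_jn_{j,k}$ probes to distinct rounds of the block, uniformly at random. In such a round, pull the requested item and report to the rule a Bernoulli variable whose mean is the observed reward. Run a fresh copy of INF on the other rounds of the block. At the end, give the rule's output.

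**Step 2: Analysis for BAI.** If the probe rounds were drawn independently, the reports would follow the block model exactly. Drawing them to be distinct multiplies the probability of any list of reports by at most
$$(1-n/B)^{-n}=e^{O(\psi^2/T)}=e^{o(\psi)}.$$
Since $K$ is fixed, the same bound holds for every event determined by the reports of all blocks. Thus $e_T\le e^{-\psi+o(\psi)}\le e^{-\psi_T}$ for large $T$. The exceptional event in (b) still has probability $e^{-\Omega(\psi)}$.

**Step 3: Analysis for RM.** Given the earlier blocks, each probe round is uniform in its block. The expected regret against $*$ in probe rounds therefore equals the expected cost. Given also the probe rounds, INF faces a fixed sequence. It therefore loses $O(\sqrt T)$ in expectation against the best item on that sequence.

If $b$ is $\theta$-steady, then $R_T\le c\psi+O(\sqrt T)$, because the cost is always $O(\psi)$. Otherwise the expected total reward is at least
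$$B\sum_k\max_ib_{i,k}-O(\psi+\sqrt T)\ge G_{*,T}+\theta T-o(T),$$
so $R_T<0$. Divide by $\psi_T$, let $T\to\infty$, and then let $\delta\to0$. ∎

In both applications below, $c$ is continuous in $\Delta$. Letting $\Delta\uparrow\Delta'$ therefore removes the distinction between $\Delta$ and $\Delta'$.

### B.2 Proof of Theorem 4.2

**Step 1: Bound both accounts.** Fix an active item and a block, and omit their indices. We have $(\hat b-m)^2\ge0$, $\hat b\le1-d$ and $m<1/2$. Hence
$$\hat b(1-\hat b)\le m^2+(1-2m)\hat b\le s-(1-2m)d=s(1+d)-md,$$
where the last equality uses $s=3m-1$. So $x,y\ge0$ and $x+y\le1+d\le2$.

The choice of $\nu$ gives $\nu\in[1/2,2]$ and
$$2\alpha/\nu\le1,\qquad 2(1-\alpha)\nu=\max\{1-\alpha,\,4\alpha(1-\alpha)\}\le1.$$
Both accounts have increments in $[0,8/K]$. By Hoeffding's lemma, the potential $\lambda^{-1}\log(e^{\lambda X}+e^{\lambda Y})$ increases by at most
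$$\alpha\frac{2x}{\nu K}+(1-\alpha)\frac{2\nu y}K+\frac{8\lambda}{K^2}\le\frac{1+d}K+\frac{8\lambda}{K^2}.$$

By line 3 of the algorithm, the sum of $(1+d)/K$ over the active blocks is at most $1+5\varepsilon+2/K$. Therefore, on every sample path,
$$\max\{X_j,Y_j\}\le1+5\varepsilon+\frac2K+\frac{\log2}\lambda+\frac{8\lambda}K\le1+11\varepsilon.\tag{B.1}$$

**Step 2: Concentration.** Let $\mathcal E$ be the event that $|\hat b_{j,k}-b_{j,k}|\le\varepsilon$ whenever $n_{j,k}>0$. Each such $n_{j,k}$ is at least $M\psi/(2K)$. Also $M\ge9\varepsilon^{-4}$ and $K\le2\varepsilon^{-2}$. Hoeffding's inequality gives
$$\Pr(\mathcal E^c)\le2LKe^{-\varepsilon^2M\psi/K}\le2LKe^{-\psi}.$$
On $\mathcal E$, an item $j$ dropped after block $k$ satisfies $S_i(k)-S_j(k)>1-k/K$ for some $i$. It cannot catch up with $i$, so $*$ is never dropped.

**Step 3: Analysis for BAI.** On $\mathcal E$, we have $b(1-b)\le sx+\varepsilon$ in active blocks. In promoted blocks we use $b(1-b)\le1/4$. By (B.1) and $s>0.3$,
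$$\sum_{k:\,n_{j,k}>0}\frac{b_{j,k}(1-b_{j,k})}{K^2n_{j,k}}\le\frac{sX_j/2+2\varepsilon+\varepsilon/4}{M\psi}\le\frac{s(1+26\varepsilon)}{2M\psi}.$$

Fix $j\ne*$ and consider
$$\frac1K\sum_{k:\,n_{j,k}>0}(\hat b_{j,k}-b_{j,k})-\frac1K\sum_{k:\,n_{*,k}>0}(\hat b_{*,k}-b_{*,k}).$$
Revealed one probe at a time, this is a martingale with increments at most $2/(M\psi)$. If $\mathcal E$ holds and $j$ is output, its final value is at least $\Delta$ and its predictable variation is at most $s(1+26\varepsilon)/(M\psi)$. By Freedman's inequality, this has probability at most
$$\exp\Big(-\frac{\Delta^2M\psi}{2s(1+26\varepsilon)+4\Delta/3}\Big)\le e^{-\psi},$$
since $4\Delta/3=\varepsilon^2/3\le2s\varepsilon$. This proves condition (a) of Lemma 4.1.

**Step 4: Analysis for RM.** Suppose that $b$ is $\varepsilon$-steady and $\mathcal E$ holds. By (A.2), $D_*(k)\le3\varepsilon$, so $*$ stays active. If $j$ stops being active after block $k$, then
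$$\hat S_*(k)-\hat S_j(k)=D_j(k)-D_*(k)>1-k/K+2\varepsilon,$$
so $j$ is dropped. Thus no item is promoted.

By (A.2), (B.1) and (2.2), each $j\ne*$ costs at most
$$M\psi\Big(\frac{s}{2m}(1+11\varepsilon)+4\varepsilon\Big)+2K=(1+O(\varepsilon))\frac{\kappa\psi}{\Delta^2}+2K.$$
Item $*$ costs nothing. This proves condition (b), and the theorem follows. ∎

### B.3 Proof of Theorem 4.3

If stage one continues after block $k$ with witness $i$, then case 1 failed and case 2 held. Hence
$$k/K+\hat S_j(k)\le2/3+4\xi\quad\text{for every unbenched }j\ne i.\tag{B.2}$$
Such a $j$ exists because $L\ge3$. So the last block $k_1$ of stage one satisfies $k_1/K\le2/3+5\xi<1$.

**Step 1: Concentration.** For an item $j$ and an interval of blocks, sum $(\hat b_{j,k}-b_{j,k})/K$ over the blocks of the interval in which $n_{j,k}=n_1$. Let $\mathcal H$ be the event that all these sums have absolute value at most $\xi$. By the Azuma–Hoeffding inequality,
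$$\Pr(\mathcal H^c)\le2LK^2e^{-2\xi^2Kn_1}\le2LK^2e^{-2\psi}.$$

Let $\lambda=\log(1/\xi)$. If $\hat b$ averages $n\ge n_0$ samples of $\mathrm{Bern}(b)$, then
$$\mathbb E\,e^{\lambda n_0(1-\hat b)}\le\exp\big(n(1-b)(e^{\lambda n_0/n}-1)\big)\le\exp\big(n_0(1-b)/\xi\big),$$
where the second inequality uses convexity of the exponential. Consequently
$$W_k=\exp\Big(n_0K\Big[\lambda\Big(\frac kK-\hat S_*(k)\Big)-\frac1\xi\Big(\frac kK-S_*(k)\Big)\Big]\Big),$$
stopped when $*$ is benched or stage one ends, is a nonnegative supermartingale with $W_0=1$. It ever reaches $e^\psi$ with probability at most $e^{-\psi}$.

**Step 2: Analysis for BAI.** Assume that $\mathcal H$ holds and that $W_k<e^\psi$ throughout. We show that the output is $*$.

An item output in case 1 has $S_i(K)>1/3+\xi=1-\Delta$, so it is optimal.

Suppose instead that stage two is reached, and put $Z_j=S_j(K)-S_j(k_1)$. For $j\ne*$,
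$$Z_*-Z_j\ge\Delta-S_*(k_1)\ge-6\xi.\tag{B.3}$$
So $\hat Z_j-\hat Z_*\le8\xi$, and an item that leads by more than $8\xi$ must be $*$.

If no item has such a lead, then $Z_*-Z_j\le10\xi$ for some $j\neq *$. Put $k=k_1-1$. By (B.3),
$$k/K\ge S_*(k)\ge2/3-12\xi.$$
In particular $k\ge1$, so stage one continued after block $k$ with some witness $i$. On $\mathcal H$ this witness has $S_i(k)\le1/3+3\xi$, so $i\ne*$.

If $*$ were unbenched at that point, (B.2) would give
$$\hat S_*(k)\le16\xi,\qquad k/K-S_*(k)\le16\xi.$$
Then $k/K-\hat S_*(k)\ge2/3-28\xi$, and so $W_k\ge e^{n_0KA}\ge e^\psi$, a contradiction. Hence $*$ is the benched item, and it is output. This proves condition (a).

**Step 3: Analysis for RM.** Let $b$ be $\xi^3$-steady. With probability $1-e^{-\Omega(\psi)}$, every block estimate is within $\xi^3$ of its mean. Assume this event.

By (A.2), $*$ remains a contender. As in (2.1), $k/K-S_*(k)+S_j(k)\le1/3+\xi$, so $*$ always meets the condition for a witness. Stage one therefore ends through case 1. Since $\hat S_*(k_1-1)\le1/3+2\xi$, we have $S_*(k_1)\le1/3+3\xi$.

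By (A.2), the probes that an item receives as a contender cost at most
$$n_1K(3\xi^3+1/K+2\xi^3)\le6\xi\psi+O(1).$$
Its later probes cost at most $n_0KS_*(k_1)$. At most $L-2$ items receive such later probes, since neither $*$ nor the benched item does. Condition (b) thus holds with
$$c=\frac{(L-2)(1/3+3\xi)}A+6L\xi=\Big(1+O\Big(\frac1{\log(1/\xi)}\Big)\Big)\frac{L-2}{2\log(1/\xi)}.\qquad∎$$

### B.4 Proof of Theorem 4.4

Put $\xi=\Delta-2/3$.

**Step 1: Analysis for BAI.** A suboptimal item has total reward at most $(1-\Delta)T<T/3$. So only $*$ can pass the test after round $T_1$.

Suppose that no item passes it. The remaining rounds number at most $T/2$, and over them the rewards of $*$ exceed those of any $j\neq *$ by at least $\xi T$. The variables $g_{*,t}\mathbf 1\{i_t=*\}-g_{j,t}\mathbf 1\{i_t=j\}$ are independent. Their total mean is at least $\xi T/L$, and their total variance is at most $T/L$. By Freedman's inequality with $\beta=2$, their sum is nonpositive with probability at most $e^{-\xi^2T/(3L)}$. A union bound over $j$ gives the claim.

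**Step 2: Analysis for RM.** Let $U_t=G_{*,t}-\max_{j\ne*}G_{j,t}$. Then $U_0=0$ and $U_t-U_{t-1}\le g_{*,t}$. By (2.1), $U_{T_1}\ge T/3+\xi T-1$.

Let $t_0$ be the last time up to $T_1$ with $U_{t_0}\le\xi T/2$, and let $J=\{t_0+2,\dots,T_1\}$. This set is deterministic, and
$$\sum_{t\in J}g_{*,t}\ge U_{T_1}-U_{t_0+1}\ge T/3+\xi T/2-2.$$

Apply (A.1) with $\zeta=\xi/8$. Outside its exceptional event, the estimated lead of $*$ before each round of $J$ is at least $\xi T/4$. Hence
$$1-q_{*,t}\le\gamma+Le^{-\gamma\xi T/(4L)}=o(1)\qquad(t\in J).$$
By Azuma's inequality, with probability $1-e^{-\Omega(T)}$, the number of rounds of $J$ in which $*$ is not pulled is at most $\sum_{t\in J}(1-q_{*,t})+\xi T/4$.

It follows that $r_*(T_1)>T/3$ with probability $1-e^{-\Omega(\sqrt T)}$, in which case the last third adds no regret. Thus $R_T\le e\sqrt{LT\log L}+o(1)$. ∎

### B.5 Proof of Theorem 4.5

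**Step 1: Analysis for BAI.** For large $T$ we have $h\ge(1-\Delta)T$. By (2.1), $*$ is therefore always plausible. All items are plausible after round $h$, and an implausible item stays implausible.

Suppose that two items are plausible after round $T$. Every item pulled after round $h$, except possibly the last one, ends up implausible. So one of the two plausible items was never pulled after round $h$.

Let $t_i$ be the round in which item $i$ becomes implausible, or $T$ if it never does. Relabel the items so that $t_1\le\dots\le t_L$, with the item just found labelled $L$. Put $r_0=r_L$.

Item $i$ is not pulled after round $t_i$, and item $L$ is not pulled after round $h\le t_1$. So neither $\ell_i$ nor $r_{i-1}$ changes after round $t_i$. Their sum is at most $h$ before that round, and increases by at most $1$ during it. Therefore
$$T=\sum_{i=1}^L\big(\ell_i(T)+r_{i-1}(T)\big)\le L(h+1)<T.$$
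This contradiction shows that only $*$ is plausible at the end.

**Step 2: Analysis for RM.** By (2.1), $*$ leads after round $h$ by at least $h-(1-\Delta)T=\Omega(T)$. By (A.1), it is selected with probability $1-e^{-\Omega(\sqrt T)}$, and it is then pulled until the end. Thus $R_T\le e\sqrt{LT\log L}+o(1)$. ∎

## Appendix C. Analysis of the Pareto frontier

### C.1 Proof of Theorem 5.1

Fix algorithms with $e_T\le e^{-\psi_T}$ on $\mathcal B_T(\Delta)$. Write $\mathbf 1_i$ for the $i$-th unit vector and $\mathrm{kl}$ for the Bernoulli KL divergence.

**Step 1: Construct instances.** Fix $\tau\in(0,1]$. For $w,z\in[0,1]^L$, draw independent Bernoulli rewards with mean vector $w$ in rounds $t\le\tau T$ and mean vector $z$ afterwards. Let $P_{w,z}$ be the resulting law, and let $N_j$ count the pulls of item $j$ in the first phase.

Say that $(w,z)$ *favours* $i$ if coordinate $i$ of $\tau w+(1-\tau)z$ exceeds every other coordinate by more than $\Delta$. By Hoeffding's inequality, the drawn instance then lies in $\mathcal B_T(\Delta)$ and has optimal item $i$ with probability $1-e^{-\Omega(T)}$. In particular, if $(w,\mathbf 1_1)$ favours item $1$, then
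$$\sup_{\mathcal B_T(\Delta)}R_T\ge\sum_{j\ge2}(w_1-w_j)\,\mathbb E_{w,\mathbf 1_1}N_j-o(1).\tag{C.1}$$

**Step 2: Change of measure.** Suppose that $(w',z)$ and $(w'',z)$ favour different items $i'$ and $i''$. Put
$$I'=\sum_jN_j\,\mathrm{kl}(w_j,w'_j),\qquad I''=\sum_jN_j\,\mathrm{kl}(w_j,w''_j),$$
and assume that all these divergences are finite. For $\delta\in(0,1)$, let $F=\{\max(I',I'')\le(1-\delta)\psi_T\}$. We claim that
$$P_{w,\mathbf 1_1}(F)\to0.\tag{C.2}$$

The event $F$ depends only on the first phase, so it has the same probability under $Q=P_{w,z}$. Let $\Lambda$ be the log-likelihood ratio of the observations under $Q$ against $P_{w',z}$.

Accumulated round by round, $\Lambda-I'$ is a $Q$-martingale. Given the pulled item, each increment has variance at most a constant times the corresponding increment of $I'$. Indeed, there are finitely many items, and both quantities vanish when $w_j=w'_j$.

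Stop this martingale just before $I'$ would exceed $\psi_T$. This does not change it on $F$, and its variance becomes $O(\psi_T)$. Chebyshev's inequality gives $Q(F,\ \Lambda>(1-\delta/2)\psi_T)=o(1)$. Hence
$$Q(F,\ i_{\rm out}\ne i')\le e^{(1-\delta/2)\psi_T}\big(e^{-\psi_T}+e^{-\Omega(T)}\big)+o(1)=o(1).$$
The same holds for $i''$. Since $i'\ne i''$, adding the two bounds proves (C.2).

**Step 3: Small gaps.** Take $\tau=(1-\Delta)/(2-m)$ and $w=(1,m,\dots,m)$. Then $(w,\mathbf 1_1)$ favours item $1$. For distinct $i,j\ge2$ and $\Delta/(2\tau)<u<m$, put
$$w'=w+u(\mathbf 1_i-\mathbf 1_j),\qquad w''=w-u(\mathbf 1_i-\mathbf 1_j),\qquad z=\mathbf 1_i+\mathbf 1_j.$$
Under $(w',z)$, the average mean of item $i$ exceeds

- that of item $j$ by $2\tau u$;
- that of item $1$ by $1-\tau(2-m)+\tau u=\Delta+\tau u$;
- that of every other item by $1-\tau+\tau u$.

All three margins exceed $\Delta$. So $(w',z)$ favours $i$, and by symmetry $(w'',z)$ favours $j$.

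Let $\chi(u)=\max_\pm\mathrm{kl}(m,m\pm u)=(1+O(u))\,u^2/(2m(1-m))$. By (C.2),
$$\mathbb E(N_i+N_j)\ge(1-o(1))\,\psi_T/\chi(u).$$
Average over the pairs $\{i,j\}$, apply (C.1), and let $u\downarrow\Delta/(2\tau)$. This gives
$$\underline p(\Delta)\ge\frac{(1-m)(L-1)}{2\chi(\Delta/(2\tau))}=(1+O(\Delta))\,\frac{4m(1-m)^2}{(2-m)^2}\cdot\frac{L-1}{\Delta^2}.$$
By (2.2), this proves part (i).

**Step 4: All gaps below 2/3.** Let $\Delta=2/3-\xi$. Take $\tau=2/3$ and $w=(1/2,0,\dots,0)$. Then $(w,\mathbf 1_1)$ favours item $1$, with margin $2/3$. For distinct $i,j\ge2$, put
$$w'=w+(1-\xi)\mathbf 1_i,\qquad w''=w+(1-\xi)\mathbf 1_j,\qquad z=\mathbf 1_i+\mathbf 1_j.$$
Under $(w',z)$, items $1$ and $j$ have average mean $1/3$, and item $i$ exceeds them by $2(1-\xi)/3>\Delta$. So the two alternatives favour $i$ and $j$ respectively.

Here $I'=N_i\log(1/\xi)$ and $I''=N_j\log(1/\xi)$. Apply (C.2) to every pair. With probability tending to one, all but at most one of $N_2,\dots,N_L$ exceed $(1-\delta)\psi_T/\log(1/\xi)$. Each of these pulls costs $1/2$ in (C.1). Letting $\delta\to0$ proves part (ii). ∎

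**Two items.** Steps 1 and 2 also hold for $L=2$. For $\Delta<1/2$, take $\tau=1$, $w=w'=(1/2,0)$ and $w''=(1/2,\mu)$, with $1/2+\Delta<\mu<1$. Then (C.1) and (C.2) give $\underline p(\Delta)>0$. For $\Delta>1/2$, Theorem 4.5 gives $\overline p(\Delta)=0$.

### C.2 Proof of Theorem 5.2

Let $H=\lfloor(1-\Delta)T\rfloor$. For large $T$ we have $LH\ge T$.

**Step 1: Construct a transcript.** Answer the algorithm's pulls with reward $0$ as long as at least three items have fewer than $H$ pulls. If this remains true until the end, let $i,j$ be any two such items.

Otherwise let $i,j$ be the last two such items. From then on, answer $0$ on all other items. When $i$ or $j$ is pulled, answer $0$ or $1$ so as to increase the smaller of $\ell_i+r_j$ and $\ell_j+r_i$. These two integers start below $H$. Their sum is the number of pulls of $i$ and $j$, which is at most $T-(L-2)H\le2H$.

In either case the play ends with
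$$\ell_i+r_j\le H,\qquad\ell_j+r_i\le H.$$
Some sequence of pulls has probability at least $L^{-T}$ against these answers. Fix that sequence and its answers.

**Step 2: Complete it in two ways.** Set every unobserved reward of item $i$ to $1$, and all other unobserved rewards to $0$. Item $i$ then leads every other item by at least $T-\ell_i-r_j\ge\Delta T$. Doing the same for $j$ gives a second instance in $\mathcal B_T(\Delta)$, with optimal item $j$.

Under both fixed instances, the chosen transcript has the same probability, which is at least $L^{-T}$. Given the transcript, the output has the same law under both. It is therefore wrong with conditional probability at least $1/2$ under one of them. ∎
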